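# Optimal rates of convergence for regression estimation from data with small measurement errors of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a regression function of smoothness $p>1$ when the independent variables are observed with conditionally centered errors of size $\tau$. Given the true variables, the errors are independent of the responses. Their distribution is unknown and may depend on the true variables in an arbitrary way, and no replicates, instruments or validation data are available. We determine the minimax $L_2$ error up to constant factors.

If the response distribution is unspecified, or if two variables are affected, the rate is $n^{-2p/(2p+d)}+\tau^{4p/(p+1)}$. If one variable is affected and the response is Poisson or normal with known variance, the errors can be corrected to higher order. For $\tau=n^{-t}$ the optimal exponent then has infinitely many phase transitions. As $t\to0$ the rate becomes $\tau^{2p-o(1)}$, and the exponent $2p$ cannot be improved even for normal errors of known variance. The optimal estimate adapts to the size of the errors. For sufficiently smooth monotone regression functions, the same correction gives neural network estimates which keep the dimension-free rate $n^{-1/2}\log n$ under errors of any polynomially small size.

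*AMS classification:* Primary 62G08; secondary 62C20.

*Key words and phrases:* adaptation, measurement error, minimax lower bounds, neural networks, rate of convergence, regression estimates.

## 1 Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$, with regression function $m(x)=\mathbf E\{Y|X=x\}$. We judge an estimate $m_n$ by its $L_2$ error
$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$
For regression functions of smoothness $p$ the optimal rate is $n^{-2p/(2p+d)}$ (Stone (1982), Györfi et al. (2002)).

Suppose now that only $\bar X_i=X_i+U_i$ is observed in place of $X_i$. If the errors $U_i$ are independent of the sample and have known distributions, one can use deconvolution (Fan and Truong (1993), Delaigle and Meister (2007)). If they are also small, a few known moments suffice to reduce the bias (Chesher (1991), Carroll and Hall (2004)).

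Kohler and Mehnert (2011) go to the other extreme and assume essentially only that the average of the $\|U_i\|_2$ is small. They show that least squares neural network estimates keep the rate $n^{-1/2}$, up to logarithms, if this average is of order $n^{-3/4}$. They argue that errors of unknown nature cannot be corrected, and they ask how to tune their estimate to the unknown size of the errors. Chao and Dobriban (2023) give minimax results for other estimation problems under such arbitrary perturbations.

Between these extremes lies the model which Kohler and Mehnert recall as the usual one, namely $\mathbf E\{U_i|X_i\}=0$. When the error distribution is unknown and depends on $X_i$, the closest work is Evdokimov and Zeleneev (2024). Using an instrumental variable and smoothness of the design and error densities, they reduce the pointwise bias caused by errors of size $\tau$ from $\tau^2$ to $\tau^3$, or to $\tau^4$ if the third moments vanish. Identification without side information was studied by Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) for errors independent of $X$, and by Hu, Schennach and Shiu (2022) for monotone $m$ and errors depending on $X$. To our knowledge, no optimal rates are known for small errors whose unknown distribution depends on $X$.

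In this article we determine how much of such errors can be removed from the sample $(\bar X_i,Y_i)$ alone. We assume that errors and responses are conditionally independent given the true design. For the optimal rates we need neither monotonicity of $m$ nor any smoothness of the design density or the error distribution. A conditional mean of size $b$ costs exactly $b^2$. The cost of the centered part is more involved. For instance, let $d=1$, $p=2$ and $\tau=n^{-t}$, and let the noise in $Y$ be standard normal. Then the minimax $L_2$ error has the following order.

| $t$ | $\ge\frac3{10}$ | $[\frac3{14},\frac3{10}]$ | $[\frac4{23},\frac3{14}]$ | $[\frac4{27},\frac4{23}]$ | $[\frac18,\frac4{27}]$ | $[\frac5{44},\frac18]$ | $\cdots$ |
|---|---|---|---|---|---|---|---|
| error | $n^{-4/5}$ | $\tau^{8/3}$ | $(\tau^4/n)^{4/13}$ | $\tau^3$ | $(\tau^{12}/n)^{4/25}$ | $\tau^{16/5}$ | $\cdots$ |

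The list does not end, and the rates approach $\tau^4$. We find these rates for all $p>1$ and $d$, and we attain them without knowing $\tau$ or $b$. We also show that only the first two regimes remain if two components of $X$ carry errors.

The idea is easiest to see for $d=1$ and monotone $m$. Centered errors do not bias the regression of $\bar X$ on $Z=m(X)$, so for every bounded weight function $\psi$,
$$\mathbf E\big\{(m^{-1}(Z)-\bar X)\,\psi(m^{-1}(Z))\big\}=0 .$$
We do not observe $Z$, but in many response models polynomials in $Z$ can be estimated from $Y$ without bias. Since the errors are small, we may replace the integrand by its Taylor polynomial of degree $k$ in $Z$ around $m(\bar X)$. On an interval of length $h$ where $m$ has slope $a$, this leaves a bias $a\tau^{k+1}h^{-k}$ and a stochastic error $(ah)^{1-k}(nh)^{-1/2}$. The best degree therefore depends on the local slope. The least favourable slopes are those at which two consecutive degrees do equally well. A suitable choice of $\psi$ cancels the singularities of $m^{-1}$, so that monotonicity can be dropped.

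Several ingredients are classical. Reverse regression with known noise variance is an old method for straight lines (Madansky (1959)). Unbiased estimates of functions of a mean were used for measurement error models by Stefanski (1989). The expansion of one function in powers of another is Bürmann's series (Whittaker and Watson (1927), Section 7.3). Our bandwidth rule is the method of Lepski (1990), in the reversed form which Liu and Gao (2019) use for an unknown contamination level. The lower bounds use moment matching and Assouad's lemma.

### 1.1 Notation

We write $x^{(1)}$ for the first component of $x\in\mathbb R^d$, $\|x\|_2$ for its Euclidean norm, $\mathbf e_l$ for the unit vectors and $\partial_l$ for the partial derivatives. The norm $\|f\|_{L_2}$ refers to Lebesgue measure on $[0,1]^d$, and $\|f\|_{C^l}$ is the largest supremum norm of a derivative of order at most $l$. Truncation to $[-L,L]$ is denoted by $T_L$, and $X_1^n=(X_1,\dots,X_n)$.

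Throughout, $p>1$, $q=\lceil p\rceil-1$ and $L\ge2$. The class $\Sigma(p,L)$ consists of the functions on $[0,1]^d$ with $\|f\|_{C^q}\le L$ whose derivatives of order $q$ are Hölder continuous with exponent $p-q$ and constant $L$. The space of polynomials of total degree at most $q$ is $\mathcal P$. For any polynomial, $\|P\|$ is the sum of the absolute values of its coefficients. For $1/h\in\mathbb N$, $\mathcal A_h$ is the partition of $[0,1]^d$ into cubes of side $h$, and $x_A$ is the lower corner of $A\in\mathcal A_h$.

We fix an infinitely differentiable function $K:\mathbb R^d\to[0,1]$ which is positive on $(1/4,3/4)^d$ and zero elsewhere. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on fixed parameters such as $p,d,L$, the order of the correction and the moment bounds below. They never depend on $n$, $h$ or the errors.

### 1.2 Outline

Section 2 defines the estimates, Section 3 states the results, and Section 4 proves them. A lemma on neural networks is proved in the appendix.

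## 2 Definition of the estimates

Let $J\in\mathbb N$. We suppose that functions $H_0=1$, $H_1(y)=y$, $H_2,\dots,H_J$ are known such that
$$\mathbf E\{H_j(Y)|X\}=m(X)^j\qquad(0\le j\le J).\tag{1}$$
For $J=1$ this is no restriction. Other examples are the following.

- If $Y-m(X)$ has known constant conditional variance $v$, take $J=2$ and $H_2(y)=y^2-v$.
- If $Y$ given $X$ is normal with variance one, the Hermite polynomials work for every $J$.
- If $Y$ given $X$ is Poisson, the falling factorials $(y)_j=y(y-1)\cdots(y-j+1)$ work for every $J$.
- If $JY$ given $X$ is binomial with $J$ trials, take $H_j(y)=(Jy)_j/(J)_j$.

Set
$$G_j(y,a)=\sum_{l=0}^j\binom jl H_l(y)(-a)^{j-l},$$
so that $\mathbf E\{G_j(Y,a)|X\}=(m(X)-a)^j$.

### 2.1 A corrected piecewise polynomial estimate

For $P,R\in\mathcal P$ with $s=\|\partial_1P\|>0$, put
$$Q=P/s,\qquad \psi=K\cdot R\cdot(\partial_1Q)^{2J+1},\qquad D\phi=\partial_1\phi/\partial_1Q,$$
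$$\gamma_j(w)=\frac1{j!}\,D^j\big[(v^{(1)}-w^{(1)})\,\psi(v)\big]\Big|_{v=w}\qquad(1\le j\le J),$$
where $D$ acts on $v$. No division actually occurs, because
$$D\big(\phi\cdot(\partial_1Q)^l\big)=(\partial_1\phi\cdot\partial_1Q+l\,\phi\cdot\partial_1^2Q)\,(\partial_1Q)^{l-2}.$$
Thus $\psi$ and the $\gamma_j$ are smooth, are linear in $R$, and vanish outside $[1/4,3/4]^d$. Since $\|\partial_1Q\|=1$, their derivatives of each fixed order are $O(\|R\|)$. Note that $\gamma_1=KR\,(\partial_1Q)^{2J}$.

Let $\mathcal H$ be the set of those $h\in\{1,\frac12,\frac14,\dots\}$ with $h\ge n^{-1/(2p+d)}$. For $h\in\mathcal H$ and $A\in\mathcal A_h$ put
$$w_i=\frac{\bar X_i-x_A}h,\qquad \theta_k=(nh^{2p+d})^{-1/(2k-2)}\quad(k\ge2).$$
Let $P_1$ minimize $\sum_iK(w_i)|Y_i-P(w_i)|^2$ over $P\in\mathcal P$. For $k=2,\dots,J$ set $P=P_{k-1}$ and $s=\|\partial_1P\|$. If $s\ge\theta_k$, consider the following linear system for $\Delta\in\mathcal P$:
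$$\sum_{i=1}^n\gamma_1(w_i)\Delta(w_i)=\sum_{i=1}^n\sum_{j=1}^ks^{1-j}\gamma_j(w_i)\,G_j(Y_i,P(w_i))\quad\text{for all }R\in\mathcal P.\tag{2}$$
If it has a unique solution and $\|\Delta\|\le s$, put $P_k=P+\Delta$. In all other cases, including $s<\theta_k$, put $P_k=P$. Define
$$m_{n,h}(x)=T_LP_J\big((x-x_A)/h\big)\qquad(x\in A).$$
Finally, for a constant $c_1>0$, let
$$\hat h=\min\big\{h\in\mathcal H:\ \|m_{n,h}-m_{n,h'}\|_{L_2}\le c_1(h')^p\text{ for all }h'\in\mathcal H,\ h'\ge h\big\},\tag{3}$$
and set $m_n=m_{n,\hat h}$. Neither the size nor the distribution of the errors enters this definition.

### 2.2 A corrected least squares neural network estimate

Fix $k\in\mathbb N$ and $c_2>0$, suppose $J=2k+2$, and let $\sigma(u)=1/(1+e^{-u})$. Let $\mathcal F_n$ be the set of all networks $f(x)=\sum_{l=1}^N\lambda_l\,\sigma(a_l^Tx+b_l)$ of arbitrary width $N$ which satisfy
$$\sum_{l=1}^N|\lambda_l|(1+\|a_l\|_2)^k\le c_2\log n$$
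and, on $[-1,2]^d$,
$$\partial_1f\ge\frac1{2L},\qquad|\partial_1^jf|\le2L\quad(0\le j\le k+1).$$
We take rational weights, so that $\mathcal F_n$ is countable. Put $g_1=1/\partial_1f$, $g_{j+1}=\partial_1g_j/((j+1)\partial_1f)$ and
$$S_f(w,z)=\sum_{j=1}^kg_j(w)(z-f(w))^j,\qquad \ell_f(w,z)=S_f(w,z)^2+(z-f(w))^{2k+2}.$$
Expand $\ell_f(w,z)$ in powers of $z-f(w)$ and replace the $j$-th power by $G_j(y,f(w))$. Call the result $\tilde\ell_f(w,y)$. The estimate $\tilde m_n\in\mathcal F_n$ minimizes
$$\frac1n\sum_{i=1}^n\tilde\ell_f(\bar X_i,Y_i)$$
up to an additive error $1/n$.

## 3 Main results

We use the following assumptions.

**(A1)** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$, and $m\in\Sigma(p,L)$.

**(A2)** Condition (1) holds, and there are constants $M_l$ with $\mathbf E\{|H_j(Y)|^l|X\}\le M_l$ for all $j\le J$ and $l\in\mathbb N$.

**(A3)** $U_1^n$ and $Y_1^n$ are conditionally independent given $X_1^n$. Only the first $r$ components of the $U_i$ can be nonzero. With $B_i=\mathbf E\{U_i|X_1^n\}$,
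$$\mathbf E\Big\{\Big\|\sum_{i=1}^na_i(U_i-B_i)\Big\|_2^2\,\Big|\,X_1^n\Big\}\le\sum_{i=1}^na_i^2\qquad(a\in\mathbb R^n).\tag{4}$$

The errors need not be independent, identically distributed or centered. For errors of size $\tau$, (4) allows each error to be correlated with about $\tau^{-2}$ others.

For $\tau\ge0$ define $h_1=n^{-1/(2p+d)}$,
$$h_k=\min\left\{\tau^{\frac k{p+k-1}},\ \Big(\frac{\tau^{2k(k-1)}}n\Big)^{\frac1{2k(p+k-1)+d}}\right\}\qquad(k\ge2),\tag{5}$$
and
$$\rho_J(n,\tau)=\max\Big\{h_1,\dots,h_J,\ \tau^{\frac{J+1}{p+J}}\Big\}.$$

**Theorem 1** *Assume (A1)–(A3), and let $r=1$ or $J=1$. Put*
$$\tau_n=\Big(\frac1n\sum_{i=1}^n\|U_i\|_2^{2J+2}\Big)^{1/(2J+2)}.$$
*If $c_1$ is sufficiently large, depending only on $p,d,L,J,K$ and the $M_l$, then*
$$\mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx)\lesssim\mathbf E\Big\{\rho_J(n,\tau_n)^{2p}+\max_{i\le n}\|U_i\|_2^{2p}+\frac1n\sum_{i=1}^n\|B_i\|_2^2\Big\}.$$

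**Remark 1.** If $\|U_i\|_2\le\tau\le1$ and $\|B_i\|_2\le b$, the bound is $O(\rho_J(n,\tau)^{2p}+b^2)$, since $\rho_J(n,\tau)\ge\tau$. The same is true for unbounded errors, such as normal ones, if $\tau=n^{-t}$ with fixed $t>0$ and $\mathbf E\|U_i\|_2^N\le C_N\tau^N$ for all $N$. Indeed, $\rho_J(n,\tau_n)\le\max\{1,\tau_n/\tau\}\rho_J(n,\tau)$, and for large $N$
$$\mathbf E\max_i\|U_i\|_2^{2p}\lesssim(n^{1/N}\tau)^{2p}\le\tau^{2p(J+1)/(p+J)}.$$

Next we show that this rate is optimal, already for independent and identically distributed errors. Let $\pi(\cdot|z)$ be the density of the response with mean $z$ in the normal, Poisson or binomial model of Section 2. Consider all distributions of $(X,U,Y)$ with the following properties:

- (A1) holds, and $Y$ given $(X,U)$ has density $\pi(\cdot|m(X))$;
- only the first $r$ components of $U$ can be nonzero;
- $\|U\|_2\le\tau$ and $\|\mathbf E\{U|X\}\|_2\le b$.

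Let $\mathcal R_n(\tau,b)$ be the minimax expected $L_2$ error over this class, for estimates based on $n$ independent copies of $(X+U,Y)$.

**Theorem 2** *Uniformly in $n$ and $0\le b\le\tau\le1$,*
$$\mathcal R_n(\tau,b)\asymp\rho_J(n,\tau)^{2p}+b^2$$
*holds in each of the following cases:*

*(a) $r=1$, and the response is binomial with $J$ trials;*

*(b) $r=1$, the response is normal or Poisson, and $\tau\le n^{-1/(2J+2)}$;*

*(c) $r\ge2$, the response follows any of the three models, and $J=1$.*

*In each case $m_n$ attains this rate simultaneously for all admitted $\tau$ and $b$.*

Note that $\rho_1(n,\tau)^{2p}\asymp n^{-2p/(2p+d)}+\tau^{4p/(p+1)}$. By Theorem 1 and (a) with $J=1$, this is the optimal rate for centered errors when only moment bounds on the response are assumed. By (c), it remains optimal for a known response model if two variables are affected. For one affected variable we get the following result.

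**Corollary 1** *Let $r=1$, let the response be normal or Poisson, and fix $t>0$. Then $\mathcal R_n(n^{-t},0)\asymp n^{-2p\,\varphi(t)}$, where*
$$\varphi(t)=\min\left\{\frac1{2p+d},\ \min_{k\ge2}\max\Big\{\frac{kt}{p+k-1},\ \frac{2k(k-1)t+1}{2k(p+k-1)+d}\Big\}\right\}.$$
*The function $\varphi$ is continuous and piecewise affine, it has infinitely many break points, and $\varphi(t)/t\to1$ as $t\to0$.*

**Proof.** Choose $J$ with $(2J+2)t\ge1$. The first term in (5) is the smaller one exactly when $n\tau^{2k+kd/(p+k-1)}\le1$. This holds for all $k\ge J+1$, and the first term decreases in $k$. Hence $\rho_J=\max_{k\ge1}h_k=n^{-\varphi(t)}$, and Theorem 2(b) gives the rate.

The same argument shows that only finitely many $k$ matter on each interval $[t_0,\infty)$ with $t_0>0$. So $\varphi$ is continuous and piecewise affine, and all its slopes are below one. We also have $\varphi(t)<t$. Given $k_0$, the terms with $k<k_0$ exceed $t$ when $t$ is small, and the others are at least $k_0t/(p+k_0-1)$. Thus $\varphi(t)/t\to1$, so $\varphi$ is not affine on any interval $(0,t_0)$. $\square$

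**Remark 2.** The limiting exponent $2p$ of $\tau$ cannot be improved by knowing the error distribution. Let $X$ be uniform, and let $U^{(1)}$ be independent of $(X,Y)$ and $N(0,\tau^2)$-distributed, with $\tau=n^{-t}$. For $\eta>0$, $h=\tau^{1+\eta}$ and small $\alpha>0$, consider
$$m_\pm(x)=\tfrac12\pm\alpha h^pK(x)\cos(x^{(1)}/h).$$
Then $\pi(y|m_+(x))-\pi(y|m_-(x))=\Gamma(x,x^{(1)}/h,y)$, where $\Gamma$ is smooth in its first two arguments, compactly supported in the first, and periodic with mean zero in the second. In the convolution with the error density, each integration by parts gains a factor $h/\tau$ in $L_1$. So the two distributions of $(\bar X,Y)$ have total variation distance $o(1/n)$, and the minimax error is at least of order $\tau^{2p(1+\eta)}$.

Our last result returns to the setting of Kohler and Mehnert (2011), with an arbitrary bounded design and a Fourier condition as in Barron (1993).

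**Theorem 3** *Let $k\in\mathbb N$. Assume (A2) with $J=2k+2$ and (A3) with $r=1$. Let the $U_i$ be conditionally independent given $X_1^n$, with $\|U_i\|_2\le1$. Let $X$ have any distribution on $[0,1]^d$, and suppose that*
$$m(x)=\int e^{\mathrm i\omega^Tx}F(\omega)\,d\omega,\qquad\int(1+\|\omega\|_2)^{k+1}|F(\omega)|\,d\omega\le L,$$
*and $\partial_1m\ge1/L$ on $[-1,2]^d$. Then, for $c_2$ and $n$ sufficiently large,*
$$\mathbf E\int|\tilde m_n(x)-m(x)|^2\,\mathbf P_X(dx)\lesssim\frac{\log n}{\sqrt n}+\mathbf E\Big\{\frac1n\sum_{i=1}^n\big(\|U_i\|_2^{k+2}+\|B_i\|_2^2\big)\Big\}.$$

**Remark 3.** Under these assumptions, centered errors of size $n^{-1/(2k+4)}$ leave the rate $n^{-1/2}\log n$ intact. The tolerance in Kohler and Mehnert (2011) is $n^{-3/4}$, under weaker assumptions. In particular their errors may depend on the responses, which none of our results allows. We do not claim that the exponent $k+2$ is optimal.

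## 4 Proofs

We begin with the expansion behind (2). It is uniform in $P$, even near the zeros of $\partial_1P$.

**Lemma 1** *In the notation of Section 2.1, let $k\le J$, $x\in[0,1]^d$, $|u|\le1$ and $w=x+u\mathbf e_1$. Then*
$$\Big|\sum_{j=1}^k\gamma_j(w)(Q(x)-Q(w))^j+u\,\psi(x)\Big|\lesssim\|R\|\,|u|^{k+1}.$$

**Proof.** For $v\in[-1,1]$ put
$$\Phi_w(v)=\sum_{j=1}^k\gamma_j(w)\big(Q(w+v\mathbf e_1)-Q(w)\big)^j-v\,\psi(w+v\mathbf e_1).$$
If $\partial_1Q(w)\ne0$, then $z=Q(w+v\mathbf e_1)-Q(w)$ is a coordinate near $v=0$, in which $D=d/dz$. The sum is then the Taylor polynomial of degree $k$ of $v\psi(w+v\mathbf e_1)$ in $z$. Hence $\Phi_w^{(l)}(0)=0$ for $0\le l\le k$. Such $w$ are dense, so by continuity this holds for every $w$. Since $\|\partial_1Q\|=1$, we have $|\Phi_w^{(k+1)}|\lesssim\|R\|$ for $w\in[-1,2]^d$. Now apply Taylor's theorem at $v=-u$. $\square$

Let $\kappa<1/4$ be a small negative power of two, to be fixed below. Let $\Omega$ be the event that every dyadic cube in $[0,1]^d$ of side at least $\kappa h_1$ contains a fraction of the $X_i$ between $1/(2L)$ and $2L$ times its volume. There are $O(n)$ such cubes, and their expected counts are $\gtrsim n^{2p/(2p+d)}$. So Chernoff's bound gives $\mathbf P(\Omega^c)\lesssim1/n$.

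For $h\in\mathcal H$ and $A\in\mathcal A_h$ write
$$x_i=\frac{X_i-x_A}h,\qquad u_i=\frac{U_i}h,\qquad\langle z_i\rangle=\frac1{nh^d}\sum_{i:X_i\in A}z_i,$$
so that $w_i=x_i+u_i$. Define
$$\mu_A=\big\langle\|u_i\|_2^{J+1}\big\rangle^{1/(J+1)},\qquad
\beta_A=\sum_{\nu\in\mathbb Z^d}\frac{\|\langle e^{2\pi\mathrm i\nu^Tx_i}U_i\rangle\|_2}{(1+\|\nu\|_2)^{d+1}},$$
$$\xi_A=\sum_{j=1}^J\sum_{\nu\in\mathbb Z^d}\frac{|\langle e^{2\pi\mathrm i\nu^Tw_i}(H_j(Y_i)-m(X_i)^j)\rangle|}{(1+\|\nu\|_2)^{d+1}},$$
and $\Lambda=\min\{(nh^{2p+d})^{1/2},h^{-pJ}\}\ge1$. The next lemma is deterministic.

**Lemma 2** *Let $r=1$ or $J=1$. If $\Omega$ holds and $\max_i\|U_i\|_2\le\kappa h$, then*
$$\sup_A|m_{n,h}-m|\lesssim h^p+\Lambda\xi_A+\beta_A+\sum_{j=2}^J\min\{h,\theta_j\}\,\mu_A^j+h\,\mu_A^{J+1}.$$

**Proof.** We drop the index $A$. Since $\kappa<1/4$, only observations with $X_i\in A$ enter the definition of $P_1,\dots,P_J$. On $\Omega$ we have $\langle1\rangle\le2L$. Hence $\mu\lesssim1$ and $\langle\|u_i\|_2^j\rangle\lesssim\mu^j$ for $j\le J+1$.

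*Step 1: uniform bounds.* Let $g$ be smooth and vanish outside $[1/4,3/4]^d$. On $[-1/4,5/4]^d$ it equals the Fourier series of its periodic extension, whose coefficients are $O(\|g\|_{C^{d+1}}(1+\|\nu\|_2)^{-d-1})$. Therefore, even if $g$ depends on the data,
$$|\langle g(w_i)(H_j(Y_i)-m(X_i)^j)\rangle|\lesssim\|g\|_{C^{d+1}}\,\xi,\qquad\|\langle g(x_i)u_i\rangle\|_2\lesssim\|g\|_{C^{d+1}}\,\frac\beta h.\tag{6}$$

Next let $S$ be a polynomial of degree at most $q(J+1)$, normalized so that the maximum of $|S|$ on $[1/3,2/3]^d$ is one. Let this maximum be attained at $x_0$. By equivalence of norms we can fix $\kappa$, independently of $S$, so that $|S|\ge1/2$ and $K\gtrsim1$ within sup-distance $2\kappa$ of $x_0$. A dyadic cube of side $\kappa$ containing $x_0$ holds $\gtrsim nh^d$ of the $x_i$, and the corresponding $w_i$ lie in this neighbourhood. Thus $\langle K(w_i)S(w_i)^2\rangle\gtrsim\|S\|^2$.

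Products of nonzero polynomials are nonzero, so compactness gives $\|(\partial_1Q)^JR\|\gtrsim\|R\|$ whenever $\|\partial_1Q\|=1$. We conclude that, uniformly in $P$ and $R$,
$$\langle K(w_i)R(w_i)^2\rangle\gtrsim\|R\|^2,\qquad\langle\gamma_1(w_i)R(w_i)\rangle\gtrsim\|R\|^2.\tag{7}$$

*Step 2: the first fit.* Let $P^*\in\mathcal P$ be the Taylor polynomial of $x\mapsto m(x_A+hx)$ at zero. Its error on $[0,1]^d$ is $O(h^p)$. Moreover $\|P^*\|\lesssim1$ and $s^*:=\sum_{l\le r}\|\partial_lP^*\|\lesssim h$. Put
$$\eta_k=h^p+\Lambda\xi+\beta+\sum_{j=2}^k\min\{h,\theta_j\}\mu^j,\qquad\delta_k=\eta_k+s^*\mu^{k+1}.$$
It suffices to show that
$$\|P_k-P^*\|\lesssim\delta_k\qquad(k=1,\dots,J).\tag{8}$$

For $\|R\|=1$, the normal equations and (6) give
$$\langle(KR)(w_i)(P_1-P^*)(w_i)\rangle=\langle(KR)(w_i)(P^*(x_i)-P^*(w_i))\rangle+O(\xi+h^p).$$
By Taylor's theorem,
$$(KR)(w_i)(P^*(x_i)-P^*(w_i))=-\sum_{l\le r}(KR\,\partial_lP^*)(x_i)\,u_i^{(l)}+O(s^*\|u_i\|_2^2).$$
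By (6) the average of this expression is $O(\beta+s^*\mu^2)$. Choosing $R$ proportional to $P_1-P^*$ and using (7) proves (8) for $k=1$.

*Step 3: the corrections.* Now $r=1$, and we regard $u_i$ as a real number. Let $2\le k\le J$ and assume (8) for $k-1$. Write $P=P_{k-1}$, $s=\|\partial_1P\|$ and $\varepsilon=\|P-P^*\|$. Then
$$\varepsilon\lesssim\eta_{k-1}+s^*\mu^k,\qquad|s-s^*|\le q\varepsilon.\tag{9}$$
An accepted update has norm at most $s$, so in all cases
$$\|P_k-P^*\|\le\varepsilon+s\lesssim\eta_k+s^*.$$
Let $\alpha>0$ be a small constant. If $\delta_k\ge\alpha s^*$, the last bound proves (8).

So assume $\delta_k<\alpha s^*$. Then $\eta_k<\alpha s^*$ and $\mu^{k+1}<\alpha$. For small $\alpha$, (9) yields
$$\varepsilon\le\frac{s^*}{4q},\qquad\frac34s^*\le s\le\frac54s^*,\qquad h^p\le s,\qquad\|P\|\lesssim1.\tag{10}$$
From here on the implied constants do not depend on $\alpha$. If $s<\theta_k$, then $P_k=P$ and $s^*\lesssim\min\{h,\theta_k\}$, so (9) gives (8).

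Let $s\ge\theta_k$ and $\|R\|=1$. Since also $s\ge h^p$, we have $s^{1-j}\le\max\{1,s^{1-k}\}\le\Lambda$ for $j\le k$. Put
$$y_i=Q(x_i)-Q(w_i),\qquad z_i=\frac{m(X_i)-P(x_i)}s,$$
so that $m(X_i)-P(w_i)=s(y_i+z_i)$. By (7) the system (2) has a unique solution. Applying (6) to the functions $\gamma_jP^{j-l}$, we get
$$\langle\gamma_1(w_i)\Delta(w_i)\rangle=s\sum_{j=1}^k\langle\gamma_j(w_i)(y_i+z_i)^j\rangle+O(\Lambda\xi).$$
Here $|y_i|\lesssim|u_i|\le1$ and $|z_i|\lesssim(\varepsilon+h^p)/s\lesssim1$. We split the sum into three parts. First, Lemma 1, (6) and $s\lesssim h$ give
$$s\sum_{j=1}^k\langle\gamma_j(w_i)y_i^j\rangle=-s\langle u_i\psi(x_i)\rangle+O(s\mu^{k+1})=O(\beta+s^*\mu^{k+1}).$$
Second,
$$s\langle\gamma_1(w_i)z_i\rangle=\langle\gamma_1(w_i)(P^*-P)(w_i)\rangle+O(h^p+\varepsilon\mu).$$
Third, for $j\ge2$ we have $|(y_i+z_i)^j-y_i^j|\lesssim|z_i|(|u_i|+|z_i|)$, so these differences contribute $O(h^p+\varepsilon\mu+\varepsilon^2/s)$. By (9) and (10),
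$$\varepsilon\mu+\frac{\varepsilon^2}s\lesssim\eta_k+s^*\mu^{k+1}+\frac{\eta_k^2}{s^*}+s^*\mu^{2k}\lesssim\delta_k.$$
Altogether, $|\langle\gamma_1(w_i)(P+\Delta-P^*)(w_i)\rangle|\lesssim\delta_k$. Choosing $R$ proportional to $P+\Delta-P^*$ and using (7), we obtain $\|P+\Delta-P^*\|\le C\delta_k$ with $C$ independent of $\alpha$. For $\alpha\le1/(2C)$,
$$\|\Delta\|\le\varepsilon+C\alpha s^*\le\tfrac34s^*\le s.$$
So the update is accepted, and (8) follows. $\square$

**Proof of Theorem 1.** Put
$$\Xi_h=h^d\sum_{A\in\mathcal A_h}\Big(\frac{\Lambda\xi_A}{h^p}\Big)^2,\qquad\bar\beta^2=\max_{h\in\mathcal H}h^d\sum_{A\in\mathcal A_h}\beta_A^2.$$

*The response noise.* We condition on $(X_1^n,U_1^n)$, assume $\Omega$, and write $\|\cdot\|_{(l)}$ for the conditional $L_l$ norm, $l\ge2$. For independent centered variables, the Marcinkiewicz–Zygmund inequality gives
$$\|Z_1+\dots+Z_N\|_{(l)}\le C_l\sqrt N\max_i\|Z_i\|_{(l)}.$$
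By (A2), (A3) and Minkowski's inequality, $\|\xi_A\|_{(l)}\lesssim(nh^d)^{-1/2}$ for each fixed $l$. So the conditional mean $\bar\Xi_h$ of $\Xi_h$ is $O(1)$. For fixed $h$ the $\xi_A$ are conditionally independent. With $d'=d+2p(J+1)$, a second application of the inequality gives
$$\|\Xi_h-\bar\Xi_h\|_{(l)}\lesssim h^{d/2}\min\{1,n^{-1}h^{-d'}\}\le n^{-d/(2d')}.$$
Use Markov's inequality with a large $l$ and a union bound over $\mathcal H$. This gives an event $\Omega'\subset\Omega$ of probability $1-O(1/n)$ on which $\max_h\Xi_h\lesssim1$.

*The linear error term.* Splitting $U_i=B_i+(U_i-B_i)$ gives $\beta_A\lesssim\langle\|B_i\|_2\rangle+\beta_A'$, where $\beta_A'$ is defined like $\beta_A$ with $U_i-B_i$ in place of $U_i$. On $\Omega$ we have
$$h^d\sum_A\langle\|B_i\|_2\rangle^2\le\frac{2L}n\sum_{i=1}^n\|B_i\|_2^2,\qquad\mathbf E\{(\beta_A')^2|X_1^n\}\lesssim\frac1{nh^d},$$
the latter by (4) and Minkowski's inequality. Since $\sum_{h\in\mathcal H}(nh^d)^{-1}\lesssim h_1^{2p}$,
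$$\mathbf E\{\bar\beta^2I_\Omega\}\lesssim\mathbf E\Big\{\frac1n\sum_{i=1}^n\|B_i\|_2^2\Big\}+h_1^{2p}.\tag{11}$$

*The higher order terms.* On $\Omega$, the Cauchy–Schwarz inequality gives $h^d\sum_A\mu_A^{2J+2}\lesssim(\tau_n/h)^{2J+2}$. By Jensen's inequality, $h^d\sum_A\mu_A^{2j}\lesssim(\tau_n/h)^{2j}$ for all $j\le J+1$. Furthermore,
$$h\Big(\frac{\tau_n}h\Big)^j\le h^p\iff h^{p+j-1}\ge\tau_n^j,\qquad
\theta_j\Big(\frac{\tau_n}h\Big)^j\le h^p\iff h^{2j(p+j-1)+d}\ge\frac{\tau_n^{2j(j-1)}}n.$$
So for $h\ge\rho_J(n,\tau_n)$, the terms of Lemma 2 which contain $\mu_A$ contribute $O(h^p)$ in $L_2$.

*The choice of $h$.* Put
$$h_*=\max\Big\{\rho_J(n,\tau_n),\ \kappa^{-1}\max_i\|U_i\|_2,\ \bar\beta^{1/p}\Big\}.$$
We have shown that there is a constant $C_0$ such that, on $\Omega'$,
$$\|m_{n,h}-m\|_{L_2}\le C_0h^p\qquad\text{for all }h\in\mathcal H\text{ with }h\ge h_*.$$
Let $c_1\ge2C_0$. If $h_*\le1$, there is an $h\in\mathcal H\cap[h_*,2h_*]$, and it satisfies the condition in (3). Hence $\hat h\le h$ and
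$$\|m_n-m\|_{L_2}\le\|m_{n,\hat h}-m_{n,h}\|_{L_2}+C_0h^p\le(c_1+C_0)(2h_*)^p.$$
If $h_*>1$ or $\Omega'$ fails, we use $|m_n-m|\le2L$. The design density is at most $L$, so the expected $L_2$ error is $O(\mathbf E\{h_*^{2p}I_\Omega\}+1/n)$. Now (11) completes the proof. $\square$

For the lower bounds we first construct a pair $(V,\bar X)$ and then define $X=\mathbf E\{\bar X|V\}$. This makes the errors centered automatically. For $\omega\in\{0,1\}^{\mathcal A_h}$ and a function $g$ supported in the unit cube, write
$$g_\omega(x)=\sum_{A\in\mathcal A_h}\omega_A\,g\big((x-x_A)/h\big).$$

**Lemma 3** *For every $C\ge1$ there is a $\zeta_0>0$ with the following property. Let $g$ be smooth and vanish outside $[1/8,7/8]^d$, with $\|g\|_{C^{q+1}}\le C$ and $\|g\|_{L_2}\ge1/C$. Let $0<a\le1$, $0\le\zeta\le\zeta_0$ and $ah\zeta\le\zeta_0h^p$. Then*
$$\phi_\omega(v)=v+h\zeta g_\omega(v)\,\mathbf e_1$$
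*is a bijection of $[0,1]^d$. Define $m_\omega$ by*
$$m_\omega(\phi_\omega(v))=\frac12+\frac a4v^{(1)}.\tag{12}$$
*If $V$ has a density on $[0,1]^d$ with values in $[3/4,5/4]$, then $X=\phi_\omega(V)$ and $m_\omega$ satisfy (A1). Moreover,*
$$m_\omega(x)=\frac12+\frac a4x^{(1)}-\frac{ah\zeta}4\,\tilde g_\omega(x),\tag{13}$$
*where $\tilde g$ does not depend on $\omega$ and $\|\tilde g\|_{L_2}\ge1/(2C)$.*

**Proof.** For small $\zeta_0$, the map $\phi(v)=v+\zeta g(v)\mathbf e_1$ is a diffeomorphism of the unit cube with Jacobian in $[3/4,5/4]$. It is the identity outside $[1/8,7/8]^d$. Its inverse is $x\mapsto x-\zeta\tilde g(x)\mathbf e_1$ with $\tilde g=g\circ\phi^{-1}$. The function $\tilde g$ vanishes outside $[1/8,7/8]^d$, has $L_2$ norm at least $1/(2C)$, and has $C^{q+1}$ norm bounded in terms of $C$.

Rescaling to each cube gives (13). The last term of (13) has Hölder norm $O(ah\zeta/h^p)=O(\zeta_0)$, so $m_\omega\in\Sigma(p,L)$ for small $\zeta_0$. The density of $X$ takes values in $[3/5,5/3]$. $\square$

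**Proof of Theorem 2.** The upper bounds follow from Theorem 1 and Remark 1.

For the lower bounds we use Assouad's lemma in the following form (Tsybakov (2009), Theorem 2.12). Suppose the class contains models with regression functions $m_0+\delta g_\omega$, where $\|g\|_{L_2}\gtrsim1$. Suppose also that changing one component of $\omega$ changes the distribution of $(\bar X,Y)$ by at most $1/n$ in $\chi^2$ distance. Then $\mathcal R_n\gtrsim\delta^2$.

In all three response models and for every $k$,
$$\int\frac{\sup_z|\partial_z^k\pi(y|z)|^2}{\inf_z\pi(y|z)}\,dy<\infty,\tag{14}$$
where $z$ ranges over $[1/4,3/4]$ and $dy$ is Lebesgue or counting measure. Indeed, the integrand is at most $e^{-y^2/2+O(1+|y|)}$ in the normal model and $O((1+y)^{2k}4^y/y!)$ in the Poisson model, and in the binomial model the sum has finitely many terms. Below, $\alpha\le1/4$ is a small positive constant.

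*Step 1: the terms $h_1^{2p}$ and $b^2$.* Let $X$ be uniform, $U=0$, $h=1/\lceil1/h_1\rceil$ and $m_\omega=1/2+\alpha h^pK_\omega$. By (14) the $\chi^2$ distances are $O(\alpha^2h^{2p+d})$, which is at most $1/n$ for small $\alpha$. Hence $\mathcal R_n\gtrsim h_1^{2p}$.

Next apply Lemma 3 with $h=a=1$, $g=K$, $\zeta=\alpha b$ and uniform $V$, and put $\bar X=V$. Then $\|U\|_2\le b\le\tau$. By (12) the distribution of $(\bar X,Y)$ does not depend on $\omega$. Hence $\mathcal R_n\gtrsim b^2$.

*Step 2: errors in one variable.* Let $\tau>0$ and $2\le k\le J+1$. Put $\bar h=h_k$ if $k\le J$, and $\bar h=\tau^{(J+1)/(p+J)}$ if $k=J+1$. We show that $\mathcal R_n\gtrsim\bar h^{2p}$ in cases (a) and (b). The value for $k=J+1$ is at least $\tau$, so we need only consider $\bar h\in[\tau,1]$. For a small constant $\lambda_0\le1/8$ set
$$h=\frac1{\lceil1/\bar h\rceil},\qquad\tau'=\frac{\lambda_0\tau}2,\qquad\lambda=\frac{\tau'}h\le\lambda_0,\qquad a=\frac{h^{p+k-1}}{\tau^k}\le1,\qquad\zeta=\alpha\lambda^k.\tag{15}$$
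Then $ah\zeta=\alpha(\lambda_0/2)^kh^p$.

Let $\mathcal L_k$ be the Legendre polynomial of degree $k$. On $[-1,1]$ it is bounded by one and orthogonal to all polynomials of lower degree. Let $(V,T)$ have the density
$$\tfrac12\big(1+\alpha K_\omega(v+\tau't\,\mathbf e_1)\,\mathcal L_k(t)\big)\qquad\text{on }[0,1]^d\times[-1,1].$$
Integrating first over $v$ shows that this is a probability density. Put $\bar X=V+\tau'T\mathbf e_1$ and
$$I_j(x)=\frac12\int_{-1}^1t^jK(x+\lambda t\,\mathbf e_1)\,\mathcal L_k(t)\,dt\qquad(j=0,1).$$
These functions vanish outside $[1/8,7/8]^d$. The density of $V$ is $1+\alpha(I_0)_\omega\in[3/4,5/4]$, and
$$\mathbf E\{\bar X|V\}=V+h\zeta g_\omega(V)\,\mathbf e_1\qquad\text{with }g=\frac{\lambda^{1-k}I_1}{1+\alpha I_0}.$$
The function $t\mathcal L_k(t)$ is orthogonal to $1,\dots,t^{k-2}$ but not to $t^{k-1}$. By Taylor's theorem, as $\lambda\to0$ the function $\lambda^{1-k}I_1$ therefore converges in $C^{q+1}$ to a nonzero multiple of $\partial_1^{k-1}K\not\equiv0$. So Lemma 3 applies if we choose first $\lambda_0$ and then $\alpha$ small enough.

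With $X=\phi_\omega(V)=\mathbf E\{\bar X|V\}$, the error $U=\bar X-X$ is a multiple of $\mathbf e_1$ and satisfies $\mathbf E\{U|X\}=0$ and $\|U\|_2\le2\tau'\le\tau$. Drawing $Y$ from $\pi(\cdot|m_\omega(X))$ gives a member of our class.

Changing $\omega_A$ changes the density of $(\bar X,Y)$ only at points $(w,y)$ with $K((w-x_A)/h)>0$. By (12), at such points this density equals
$$\frac12\int_{-1}^1\big(1+\alpha K_\omega(w)\mathcal L_k(t)\big)\,\pi\Big(y\,\Big|\,\frac12+\frac a4\big(w^{(1)}-\tau't\big)\Big)\,dt.\tag{16}$$
It is at least $\frac34\inf_z\pi(y|z)$. In the part which depends on $\omega$, orthogonality removes the Taylor polynomial of degree $k-1$ of $\pi$ in $t$. That part is therefore $O(\alpha(a\tau)^k\sup_z|\partial_z^k\pi(y|z)|)$. By (14), neighbouring models satisfy
$$n\chi^2\lesssim\alpha^2\,nh^d(a\tau)^{2k}=\alpha^2\,nh^{2k(p+k-1)+d}\,\tau^{-2k(k-1)}.$$
There are three cases.

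- If $k\le J$, the right-hand side is at most $\alpha^2$, because $h\le h_k$.
- If $k=J+1$ in case (b), it is at most $\alpha^2n\tau^{2J+2}\le\alpha^2$.
- If $k=J+1$ in case (a), then $\pi(y|z)$ is a polynomial of degree $J$ in $z$, so (16) does not depend on $\omega$ at all.

In each case Assouad's lemma and (13) give $\mathcal R_n\gtrsim(ah\zeta)^2\gtrsim\bar h^{2p}$. This proves (a) and (b).

*Step 3: errors in two variables.* Let $r\ge2$ and $\tau>0$. Use (15) with $k=2$ and $\bar h=\tau^{2/(p+1)}$. Let $(V,T_1,T_2)$ have the density
$$\tfrac14\big(1+\alpha K_\omega(v+\tau't_2\mathbf e_2)\,t_1t_2\big)\qquad\text{on }[0,1]^d\times[-1,1]^2,$$
and put $\bar X=V+\tau'(T_1\mathbf e_1+T_2\mathbf e_2)$. Then $V$ is uniform, $\mathbf E\{T_2|V\}=0$, and
$$\mathbf E\{\bar X|V\}=V+h\zeta g_\omega(V)\,\mathbf e_1\qquad\text{with }g(x)=\frac1{6\lambda}\int_{-1}^1t\,K(x+\lambda t\,\mathbf e_2)\,dt.$$
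As $\lambda\to0$, $g$ converges to $\partial_2K/9$ in $C^{q+1}$. As in Step 2, Lemma 3 yields members of our class with centered errors.

Put $V'=V+\tau'T_2\mathbf e_2$. In the density of $(V',T_1)$ the perturbation is $\frac14\alpha K_\omega(v')t_1\int_{-1}^1t_2\,dt_2=0$. Both $\bar X$ and $V^{(1)}$ are functions of $(V',T_1)$. By (12), the distribution of $(\bar X,Y)$ therefore does not depend on $\omega$. Assouad's lemma gives $\mathcal R_n\gtrsim\tau^{4p/(p+1)}$, which proves (c). $\square$

For Theorem 3 we need two more lemmas. The first shows that, up to order $|u|^{k+2}$ and a term not depending on $f$, the corrected loss is equivalent to the squared error plus a term linear in the measurement error.

**Lemma 4** *There are $c,C>0$ such that for all $f\in\mathcal F_n$, $x\in[0,1]^d$, $|u|\le1$ and $|\delta|\le3L$,*
$$c\delta^2-C|u|^{k+2}\le\ell_f(x+u\mathbf e_1,f(x)+\delta)-u^2+\frac{2u\delta}{\partial_1f(x)}\le C\delta^2+C|u|^{k+2}.$$

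**Proof.** Let $w=x+u\mathbf e_1$. The inverse of $v\mapsto f(w+v\mathbf e_1)$, restricted to the segment in $[-1,2]^d$, has bounded derivatives up to order $k+1$. Its Taylor polynomial of degree $k$ at $f(w)$ is $S_f(w,\cdot)$. Hence
$$S_f(w,f(x))=-u+O(|u|^{k+1}),\qquad\partial_zS_f(w,f(x))=\frac1{\partial_1f(x)}+O(|u|^k).$$
Expanding in $\delta$ gives
$$\ell_f(w,f(x)+\delta)=u^2+O(|u|^{k+2})+\delta\Big(-\frac{2u}{\partial_1f(x)}+O(|u|^{k+1})\Big)+\delta^2\,\Pi(u,\delta).$$
Here $\Pi$ is a polynomial in $\delta$ whose coefficients are bounded and Lipschitz in $u$, uniformly in $f$ and $x$. We have
$$\Pi(0,\delta)=\Big(\sum_{j=1}^kg_j(x)\delta^{j-1}\Big)^2+\delta^{2k}\gtrsim1,$$
because $g_1\ge1/(2L)$ handles small $|\delta|$ and the last term handles the rest. So $\Pi\asymp1$ for $|u|\le u_0$, where $u_0>0$ is a constant. For these $u$ the assertion follows by applying Young's inequality to $|\delta||u|^{k+1}$. For $|u|>u_0$ all terms are bounded, and it suffices to increase $C$. $\square$

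**Lemma 5** *Under the assumptions of Theorem 3, there is an $f_n\in\mathcal F_n$ with $\sup_{[0,1]^d}|f_n-m|\lesssim1/n$. Moreover, for $0\le j\le k$, points $z_i\in\mathbb R^d$, real numbers $t_i$ and independent random signs $\epsilon_i$,*
$$\mathbf E\sup_{f\in\mathcal F_n}\Big|\sum_{i=1}^n\epsilon_it_i\,\partial_1^jf(z_i)\Big|\lesssim\log n\cdot\Big(\sum_{i=1}^nt_i^2\Big)^{1/2}.\tag{17}$$

The proof uses standard arguments and is given in the appendix.

**Proof of Theorem 3.** We regard $U_i$ and $B_i$ as real numbers. Let $Z$ be the sum of the suprema over $f\in\mathcal F_n$ of the absolute values of
$$\frac1n\sum_{i=1}^n\big(\tilde\ell_f(\bar X_i,Y_i)-\ell_f(\bar X_i,m(X_i))\big),\qquad\frac1n\sum_{i=1}^n(U_i-B_i)\frac{m(X_i)-f(X_i)}{\partial_1f(X_i)},$$
$$\frac1n\sum_{i=1}^n|f(X_i)-m(X_i)|^2-\int|f-m|^2\,d\mathbf P_X.$$
Each is an average of independent centered variables, the first given $(X_1^n,U_1^n)$ and the second given $X_1^n$. Apart from centering, each summand is a Lipschitz function of $(f,\partial_1f,\dots,\partial_1^kf)$ evaluated at $\bar X_i$ or at $X_i$. Its size and its Lipschitz constant are $O(t_i)$, where $t_i=\sum_{l=0}^J|H_l(Y_i)|$.

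The contraction inequality of Maurer (2016) states that $|\phi_i(f)-\phi_i(f')|\le\|v_i(f)-v_i(f')\|_2$ for all $i,f,f'$ implies
$$\mathbf E\sup_f\sum_i\epsilon_i\phi_i(f)\le\sqrt2\;\mathbf E\sup_f\sum_{i,j}\epsilon_{ij}v_i^{(j)}(f).$$
Subtract from each process its value at one fixed $f$, which is $O(n^{-1/2})$ in mean. Then symmetrization, this inequality, (17) and (A2) give $\mathbf EZ\lesssim n^{-1/2}\log n$.

Put $\Theta=\frac1n\sum_i(|U_i|^{k+2}+B_i^2)$. Apply Lemma 4 with $x=X_i$, $u=U_i$ and $\delta=m(X_i)-f(X_i)$. In the linear term write $U_i=(U_i-B_i)+B_i$, and bound $|B_i\delta|$ by Young's inequality. With new constants $c,C>0$, we obtain for all $f\in\mathcal F_n$
$$c\int|f-m|^2d\mathbf P_X-C(\Theta+Z)\le\frac1n\sum_{i=1}^n\big(\tilde\ell_f(\bar X_i,Y_i)-U_i^2\big)\le C\int|f-m|^2d\mathbf P_X+C(\Theta+Z).$$
Use the left inequality for $\tilde m_n$ and the right one for $f_n$. By the definition of $\tilde m_n$,
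$$\int|\tilde m_n-m|^2\,d\mathbf P_X\lesssim\frac1n+\Theta+Z.$$
Taking expectations proves the theorem. $\square$

## A Proof of Lemma 5

The function $\varsigma(u)=\sigma(u+1)-\sigma(u-1)$ is the convolution of the logistic density with the indicator function of $[-1,1]$. It is even, it and its derivatives are $O(e^{-|u|})$, and
$$c_*=\int\varsigma(u)\cos u\,du=\frac{2\pi\sin1}{\sinh\pi}>0.$$
Write $F=|F|e^{\mathrm i\vartheta}$. Since $m$ is real,
$$m(x)=\frac1{c_*}\iint\varsigma(\omega^Tx-v)\cos(v+\vartheta(\omega))\,|F(\omega)|\,dv\,d\omega.$$
Restrict the inner integral to $|v|\le2\sqrt d\,\|\omega\|_2+\log n$. On $[-1,2]^d$ this changes each $\partial_1^jm$, $j\le k+1$, by $O(1/n)$. Restricting $\omega$ to a sufficiently large ball adds at most another $1/n$.

What remains is a mixture of neurons over a compact parameter set. Its total mass, weighted with $(1+\|\omega\|_2)^k$, is at most a constant times
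$$\int(1+\|\omega\|_2)^k(\|\omega\|_2+\log n)\,|F(\omega)|\,d\omega\lesssim\log n.$$
A sufficiently fine discretization with rational weights gives a network $f_n$ with the same bound on the weights and with $|\partial_1^j(f_n-m)|\lesssim1/n$ on $[-1,2]^d$ for $j\le k+1$. Since $|\partial_1^jm|\le L$ and $\partial_1m\ge1/L$ there, $f_n\in\mathcal F_n$ for large $c_2$ and $n$.

For (17), note that $\sigma^{(j)}(u)=\int I_{\{u\ge v\}}\sigma^{(j+1)}(v)\,dv$, where $\sigma^{(j+1)}$ is integrable. So for $f\in\mathcal F_n$ and $j\le k$, the function $\partial_1^jf$ is a signed mixture of indicator functions of half-spaces, with total mass $O(\log n)$. Half-spaces have VC dimension $d+1$. Their $L_2$ covering numbers at radius $\delta$ are therefore bounded by a power of $2/\delta$, uniformly over all probability measures. Apply this to the measure with weights proportional to $t_i^2$ at the points $z_i$. Dudley's entropy integral then gives
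$$\mathbf E\sup_H\Big|\sum_{i=1}^n\epsilon_it_iI_H(z_i)\Big|\lesssim\Big(\sum_{i=1}^nt_i^2\Big)^{1/2},$$
where $H$ ranges over all half-spaces (van der Vaart and Wellner (1996), Theorem 2.6.4 and Corollary 2.2.8). This implies (17). $\square$
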